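# Data Aggregation and Error Amplification

Claude

*Autonomous unpublished manuscript*

We study how far data aggregation can move the coefficients of one item when the aggregation structure is only approximately correct. We consider the aggregated least-squares estimator in which each of $d$ features has its own partition of $n$ items. We fix $d$ and assume that the items' Gram matrices lie in a compact set of positive definite matrices. If the partitions are nested, coefficient errors are amplified by a factor that is bounded in $n$. If the partitions may cross, the worst-case factor has a phase transition governed by a diagonal-dominance index $\rho$. It is bounded for $\rho<1$ and logarithmic, up to a $\log\log n$ factor, for $\rho=1$. For $\rho>1$ it equals $n^{\gamma+o(1)}$, where the exponent $\gamma\in(0,1/2)$ is determined by a $d$-dimensional inequality. Finally, we consider linear estimators that are unbiased under the aggregated model. When $\rho>1$, a relative variance increase of $\varepsilon$ reduces the worst-case factor to $\varepsilon^{-\gamma/(1-2\gamma)+o(1)}$, uniformly in $n$, and this exponent is optimal.

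*Key words:* data aggregation, clustering, misspecification, Lebesgue constant, demand prediction

## 1. Introduction

A retailer who predicts the demand for many items must decide, feature by feature, which items share a coefficient. Cohen et al. (2022) automate this decision with the data aggregation with clustering (DAC) algorithm. DAC fits one regression per item, groups the items whose estimated coefficients are close, and refits a joint model under the resulting equalities. Their base model has department-, cluster-, and SKU-level features with a single clustering. They also allow each feature to have its own clustering.

Equalities chosen in this way are rarely exact. One would hope that if the pooled coefficients differ by at most $\delta$, then no item is biased by much more than $\delta$. This is true for simple averaging, but the refit is a joint regression. An error in one item's price coefficient is partly offset by its promotion coefficient. That coefficient is shared with other items, whose seasonality coefficients adjust in turn. In this paper, we ask whether the error can grow as it travels, and we determine when and how fast it does.

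### 1.1. Main Results and Contributions

We call the worst-case ratio of the final error to the initial error the *amplification factor*. Throughout, the number of features is fixed and the Gram matrices are uniformly well conditioned, so the growth we find is not due to increasing collinearity.

We first show that nested structures, including the base model of DAC, have a bounded factor (Proposition 1). Our main result treats arbitrary structures (Proposition 2). For every compact family of positive definite Gram matrices, it gives a necessary and sufficient condition for boundedness, and the exact growth exponent when the condition fails. For example, suppose that all items have the same standardized features with pairwise correlation $\omega>0$. The factor is then bounded if and only if $(d-1)\omega<1$. For a common Gram matrix with $\rho>1$, even random clusters of a large fixed size yield polynomial growth (Proposition 3).

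We then show that consistent selection of the structure does not remove the problem (Proposition 4). Finally, we find the optimal exponent in the tradeoff between variance and worst-case amplification for linear estimators, and we give a thresholding algorithm that approaches it (Proposition 5).

### 1.2. Related Literature

**Feature-specific pooling:** Zhong and Kwok (2012), Tang and Song (2016), Cytrynbaum (2020), and Li and Li (2026) let the grouping of tasks depend on the feature or on a block of features. Their focus is on recovering the groups and on estimation error. We study the effect of inexact groups on the worst-affected item.

**Misspecification in least squares:** Matrix-weighted averages can leave the convex hull of their inputs (Chamberlain and Leamer 1976), and heterogeneity in one coefficient can contaminate another (Goldsmith-Pinkham et al. 2024). Our factor is the Lebesgue constant of a least-squares projection, whose role under misspecification is studied by Maran and Szepesvári (2026). Oswald (2008) shows that such constants can be unbounded for linear splines. In our setting, the standard Euclidean argument gives only $O(\sqrt n)$. To our knowledge, neither the threshold nor the exponent was known. Armstrong and Kolesár (2021) formulate the bias-variance optimization for locally misspecified models. We determine the worst-case value of this problem for data aggregation.

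**Dominance and $\ell^p$ estimates:** For a single matrix, $\rho<1$ is the walk-summability condition of Malioutov et al. (2006). Our tree construction resembles the computation trees and graph covers used there and in Ruozzi and Tatikonda (2013). The inequality that defines $\gamma$ is a weighted $\ell^p$ accretivity condition (Lumer and Phillips 1961). Related conditions govern $L^p$ estimates for elliptic operators (Cialdea and Maz'ya 2005, Carbonaro and Dragičević 2020). Our layered lower bound borrows the idea of geometric scales from the staircase constructions of Astala et al. (2008).

**Structure of the paper.** Section 2 defines the amplification factor, and Section 3 determines its growth. Section 4 draws the consequences for prediction, Section 5 shows how to limit amplification, and Section 6 concludes. All proofs are in the Appendix.

## 2. Model

There are $n$ items and $d\ge2$ features. Item $i$ has $m$ observations
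$$Y_i=X_ib_i+\epsilon_i,$$
with a fixed design $X_i$ and Gram matrix $H_i=X_i'X_i/m$. Unless stated otherwise, the $\epsilon_i$ are independent $N(0,\sigma^2I_m)$ vectors. The *decentralized estimator* $\hat b$ applies ordinary least squares (OLS) to each item.

An *aggregation structure* $\mathcal P=(\mathcal P_1,\dots,\mathcal P_d)$ assigns a partition of the items to each feature. A *cluster* $c$ is a feature $l$ together with a block of $\mathcal P_l$, and $|c|$ is the size of that block. Department-level features have one cluster, and SKU-level features have $n$. Let $V\subseteq\mathbb R^{n\times d}$ be the space of coefficient arrays that are constant on every cluster.

Let $P$ be the operator that averages within clusters, that is, the orthogonal projection onto $V$. Let $H$ act on arrays by $(Hx)_i=H_ix_i$, and let $A$ be the restriction of $PH$ to $V$. The *aggregated estimator* minimizes the total sum of squares over $V$, and hence equals
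$$\hat\beta=\Pi\hat b,\qquad \Pi=A^{-1}PH. \tag{1}$$
We write $\|\cdot\|_p$ for the entrywise norm of an array and for the induced operator norm. The *amplification factor* is $\Lambda=\|\Pi\|_\infty$, the largest $\ell^1$ norm of a row of $\Pi$.

To interpret $\Lambda$, suppose that $\|b-v\|_\infty\le\delta$ for some $v\in V$. The bias of $\hat\beta$ is $(\Pi-I)(b-v)$. Over all such $b$, the largest possible bias of a coefficient therefore lies between $(\Lambda-1)\delta$ and $(\Lambda+1)\delta$.

If the $H_i$ are equal and diagonal, then $\Pi=P$ and $\Lambda=1$. The proof of Proposition 2(b) in Cohen et al. (2022) identifies $\hat\beta$ with $P\hat b$ to first order. This identification fails for general Gram matrices, and our results measure how different the two operators can be.

**ASSUMPTION 1.** *(a) Every $H_i$ belongs to a fixed compact set $\mathcal H$ of symmetric matrices with eigenvalues in $[\lambda_0,\lambda_1]$, where $\lambda_0>0$. We set $\kappa=\lambda_1/\lambda_0$.*

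*(b) Join two features $l\ne l'$ if $G_{ll'}\neq0$ for some $G\in\mathcal H$. The resulting graph is connected.*

Part (b) only simplifies the statements. If it fails, then (1) splits into one problem per connected component, and a component with a single feature has factor 1.

We denote by $L_n$ the supremum of $\Lambda$ over all structures on at most $n$ items and all choices of $H_i\in\mathcal H$. The notation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on $\mathcal H$ and, when one is present, on an exponent $p$.

## 3. Growth of the Amplification Factor

We begin with two kinds of structures that are safe for all designs. A structure is *nested with $h$ levels* if it uses $h$ distinct partitions, each of which refines the previous one.

**PROPOSITION 1.** *Let Assumption 1(a) hold, and let $M=2\kappa\sqrt d$.*

*(a) If the structure is nested with $h$ levels, then $\Lambda\le M^h$.*

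*(b) If at most $K$ clusters have more than one item, then $\Lambda\le M^{K+1}$.*

The base model of DAC is nested with at most three levels, so its factor does not grow with the assortment. For general structures, the answer depends on two quantities. The first is the *dominance index*
$$\rho=\inf_{s\in(0,\infty)^d}\ \max_{l,\ G\in\mathcal H}\ \frac{\sum_{l'\ne l}|G_{ll'}|s_{l'}}{G_{ll}s_l}.$$
For the second, let $\psi_p(t)=|t|^{p-2}t$. We call $p\in[2,\infty)$ *admissible* if there are weights $w_1,\dots,w_d>0$ such that
$$\sum_{l=1}^d w_l\,(Gx)_l\,\psi_p(x_l)\ge0\qquad\text{for all }G\in\mathcal H,\ x\in\mathbb R^d. \tag{2}$$
Let $p^*$ be the supremum of the admissible exponents, and let $\gamma=1/p^*$. Neither $\rho$ nor $\gamma$ depends on the units of the features.

**PROPOSITION 2.** *Under Assumption 1, the following statements hold as $n\to\infty$.*

*(a) If $\rho<1$, then $L_n\lesssim1$.*

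*(b) If $\rho=1$, then $\log n/\log\log n\lesssim L_n\lesssim\log n$.*

*(c) If $\rho>1$, then $0<\gamma<1/2$ and $L_n=n^{\gamma+o(1)}$. More precisely, $L_n\lesssim n^{1/p}$ for $2\le p<p^*$, and $L_n\gtrsim n^{1/p}$ for $p>p^*$. The lower bound is attained with $O(\log n)$ clusters per feature, each containing at least two items.*

The intuition is as follows. When $\rho>1$, errors of size one in an item's other coefficients can force an error larger than one in the remaining coefficient. Crossed clusters allow this step to be repeated. Each repetition needs more items to outweigh the previous ones, and (2) gives the best possible exchange rate between items and error. Part (c) also shows that the exponential dependence on $K$ in Proposition 1(b) is necessary.

We next evaluate the criterion for three natural families.

**COROLLARY 1.** *(a) Let $\mathcal H=\{G\}$. Then $\rho$ is the spectral radius of the matrix with zero diagonal and off-diagonal entries $|G_{ll'}|/\sqrt{G_{ll}G_{l'l'}}$.*

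*(b) Let $\mathcal H=\{(1-\omega)I+\omega\mathbf 1\mathbf 1'\}$ with $0<\omega<1$. Then $\rho=(d-1)\omega$. For fixed $\omega$, we have $\gamma\to1/2$ as $d\to\infty$. For $d=8$ and $\omega=3/4$, we have $\gamma>1/3$.*

*(c) Let $\mathcal H$ consist of all symmetric matrices with eigenvalues in $[1,\kappa]$, where $\kappa>1$. Then $L_n$ is bounded if and only if*
$$\kappa<\frac{\sqrt d+1}{\sqrt d-1}.$$
*Moreover, $p$ is admissible if and only if*
$$\max_{0\le r\le1}\Big[\arctan\big(\sqrt{d-1}\,r\big)-\arctan\big(\sqrt{d-1}\,r^{p-1}\big)\Big]\le\arctan\frac{2\sqrt\kappa}{\kappa-1}.$$

Up to scale, the numerical case in part (b) is the second-moment matrix of eight independent uniform $[0,1]$ features. This is the design of Table 3 in Cohen et al. (2022). Their experiment uses a nested structure and is covered by Proposition 1. With crossed clusters, the same second-moment matrix admits a factor larger than $n^{1/3}$ for large $n$.

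The extremal structures in Proposition 2 have very unequal cluster sizes. Polynomial growth, however, does not require an adversarial structure.

**PROPOSITION 3.** *Let $\mathcal H=\{G\}$ satisfy Assumption 1 with $\rho>1$. Draw $\mathcal P_1,\dots,\mathcal P_d$ independently and uniformly among the partitions into blocks of size $N$. For every sufficiently large fixed $N$, there is $\alpha>0$ such that $\mathbb P(\Lambda\ge n^\alpha)\to1$ as $n\to\infty$ through multiples of $N$.*

**Unequal sample sizes.** Suppose that the items' sample sizes are within a fixed ratio of each other. The effect is to multiply each $H_i$ by a scalar from a compact subinterval of $(0,\infty)$. This changes neither $\rho$ nor $\gamma$.

**Generalized linear models.** Suppose that both maximum-likelihood estimators exist. Suppose also that the Hessian of each item's normalized negative log-likelihood lies in $\mathcal H$ along the segment from $\hat b_i$ to $\hat\beta_i$. The first-order conditions then give (1), with $H_i$ equal to the average Hessian on this segment. Passing to the convex hull of $\mathcal H$ changes neither $\rho$ nor $\gamma$. Hence, the upper bounds in Propositions 1 and 2 continue to hold.

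## 4. Consequences for Demand Prediction

Aggregation improves every item when the structure is exact and the errors are independent with equal variance. We now show that a large $\Lambda$ makes this guarantee fragile in two ways.

**PROPOSITION 4.** *Fix a structure $\mathcal P$ and Gram matrices that satisfy Assumption 1(a).*

*(a) Fix $v\in V$ and $\eta>0$. Consider any selection rule that, when $b=v$, returns $\mathcal P$ with probability tending to one as $m\to\infty$. Let $\tilde\beta$ be the aggregated estimator for the selected structure. There is an array $u$ with $\|u\|_\infty\le\eta$ such that, when $b=v+u/\sqrt m$, the array $\sqrt m(\tilde\beta-b)$ converges to a normal law whose mean has an entry of absolute value at least $\eta(\Lambda-1)$.*

*(b) Let $b\in V$ and $m\ge d$. Suppose that all items receive the same noise vector $\xi\sim N(0,\sigma^2I_m)$. There are designs with the given Gram matrices for which some entry of $\hat\beta$ has standard deviation at least $\sigma\Lambda/\sqrt{d\lambda_1m}$.*

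In both cases, every decentralized coefficient is unbiased and has standard deviation at most $\sigma/\sqrt{\lambda_0m}$. When $\rho>1$, aggregation can therefore multiply one item's excess squared prediction error by $n^{2\gamma+o(1)}$. In part (a), this occurs even though the pooled coefficients differ by an arbitrarily small fixed fraction of a standard error. The proof uses the contiguity argument familiar from Leeb and Pötscher (2005). Part (b) models a common weekly demand shock. It concerns the OLS refit, and not the generalized least squares variant of DAC.

## 5. Limiting Amplification

Cluster averaging, $P\hat b$, has factor 1 but is generally inefficient. The aggregated estimator is efficient but may have a large factor. We next examine the estimators in between.

Fix a target coefficient. Let $e$ be its indicator array, and let $c$ be its cluster. A linear estimator $\langle a,\hat b\rangle$ is *$\varepsilon$-efficient* if it is unbiased for every $b\in V$ and its variance is at most $1+\varepsilon$ times that of the aggregated estimator. Its amplification is $\|a\|_1$. Let $B(\varepsilon)$ be the worst case, over all $n$, structures, Gram matrices in $\mathcal H$, and targets, of the smallest amplification of an $\varepsilon$-efficient estimator.

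**Algorithm 1** Thresholded aggregation

**Input:** The target $e$, its cluster $c$, and a threshold $\tau>0$.

1. Compute the efficient weights $a^*=\Pi'e$.
2. Form $a^>$ by setting to zero every entry of $a^*$ with absolute value at most $\tau/|c|$.
3. Restore unbiasedness by setting $a=Pe+(I-P)a^>$.

**Output:** $\langle a,\hat b\rangle$.

**PROPOSITION 5.** *Under Assumption 1 with $\rho>1$,*
$$B(\varepsilon)=\varepsilon^{-\gamma/(1-2\gamma)+o(1)}\qquad\text{as }\varepsilon\downarrow0.$$
*For every $p\in(2,p^*)$ and $\varepsilon\in(0,1)$, there is a threshold $\tau$, depending only on $\mathcal H$, $p$, and $\varepsilon$, for which Algorithm 1 is $\varepsilon$-efficient and has amplification $\lesssim\varepsilon^{-1/(p-2)}$.*

The growth in Proposition 2(c) is thus the cost of the last fraction of efficiency. Any fixed tolerance on the variance removes the dependence on $n$. The lower bound in Proposition 5 applies only to linear estimators.

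## 6. Conclusion

For a fixed number of features and uniformly well-conditioned designs, nested aggregation amplifies errors by a bounded factor. Arbitrary feature-specific clusterings are safe exactly when $\rho<1$. When $\rho>1$, a single exponent determines both the worst-case growth with the assortment and the variance that a linear estimator must give up to stop it. Since $\Lambda$ depends only on the designs and the selected structure, a retailer can compute it before using the refit. We leave open the $\log\log n$ gap at $\rho=1$ and the exact size of the $o(1)$ terms.

## Appendix A: Two Auxiliary Results

For $g\in V$ and a cluster $c$ of feature $l$, let $g_c$ be the value of $g$ on $c$. Define
$$F_c(g)=\sum_{i\in c}(H_ig_i)_l,\qquad\text{so that}\qquad (Ag)_c=F_c(g)/|c|.$$
We use the convention $\operatorname{sgn}(0)=1$.

**LEMMA 1.** *The operator $A$ is symmetric on $V$, with eigenvalues in $[\lambda_0,\lambda_1]$. Moreover, $\|A^{-1}\|_\infty\lesssim\Lambda\lesssim\|A^{-1}\|_\infty$.*

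*Proof.* The first claim follows from $\langle Ag,g'\rangle=\langle Hg,g'\rangle$ for $g,g'\in V$. For the second, use $\Pi=A^{-1}PH$ and $A^{-1}f=\Pi H^{-1}f$ for $f\in V$. We have $\|P\|_\infty=1$, and $\|H^{\pm1}\|_\infty\lesssim1$ because $H$ is block diagonal. □

**LEMMA 2.** *Define $T(s)_l=\max_{G\in\mathcal H}\sum_{l'\ne l}|G_{ll'}|s_{l'}/G_{ll}$. The map $T$ has a positive eigenvector, and every positive eigenvector has eigenvalue $\rho$.*

*Proof.* The map $T$ is continuous, monotone, and homogeneous on $[0,\infty)^d$. If $s_l>0$, then $T(s)_{l'}>0$ for every neighbor $l'$ of $l$. Brouwer's theorem, applied to $s\mapsto T(s)/\|T(s)\|_1$ on the simplex, gives $T(s)=\mu s$ with $\mu>0$. Connectivity then forces $s>0$.

For any such eigenvector, $\rho\le\mu$ by definition. Given a positive vector $t$, scale it so that $t\ge s$ with equality in some coordinate $l$. Then $T(t)_l\ge T(s)_l=\mu t_l$. Hence, $\rho\ge\mu$. □

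Let $S=\operatorname{diag}(s)$. Replacing each $G$ by $SGS$ is a change of units. It changes $\Lambda$ by a bounded factor and preserves $\rho$ and admissibility. In B.2 and B.4, we may therefore assume that
$$\sum_{l'\ne l}|G_{ll'}|\le\rho\,G_{ll}\quad\text{for all }l\text{ and }G\in\mathcal H, \tag{3}$$
with equality in row $l$ for some $G^{(l)}\in\mathcal H$.

## Appendix B: Proofs of Statements

### B.1. Proof of Proposition 1

Let $\|b\|_\infty\le1$ and $g=\Pi b$. Let $\mathcal S$ be a set of clusters, and let $U$ be the set of items that they cover. Suppose that $|g_c|\le D$, where $D\ge1$, for every cluster $c\notin\mathcal S$ that meets $U$.

Let $g^{\mathcal S}\in V$ agree with $g$ on $\mathcal S$ and vanish elsewhere. The normal equations give $\langle H(g-b),g^{\mathcal S}\rangle=0$. Therefore,
$$\lambda_0\|g^{\mathcal S}\|_2^2\le\langle H(b-g+g^{\mathcal S}),g^{\mathcal S}\rangle\le\lambda_1\sqrt{d|U|}\,(1+D)\,\|g^{\mathcal S}\|_2,$$
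and so
$$\sum_{c\in\mathcal S}|c|\,g_c^2\le(MD)^2|U|. \tag{4}$$

**Part (a).** Number the levels from coarsest to finest. Suppose that the clusters of levels below $j$ satisfy $|g_c|\le M^{j-1}$. Let $U$ be a block of level $j$, and let $\mathcal S$ consist of the clusters inside $U$ of level at least $j$. The level-$j$ clusters in $\mathcal S$ have size $|U|$, so (4) bounds their values by $M^j$. The claim follows by induction.

**Part (b).** Suppose that $t$ of the non-singleton clusters are known to satisfy $|g_c|\le M^t$. Let $\mathcal S$ consist of the remaining non-singleton clusters, together with the singleton clusters of the items that they cover. The sizes of the remaining non-singleton clusters add up to at least $|U|$. By (4), one of them satisfies $|g_c|\le M^{t+1}$. After at most $K$ steps, all non-singleton clusters are bounded by $M^K$. Finally, apply (4) to the singleton clusters of each item. □

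### B.2. Proof of Proposition 2

**Step 1: Upper bounds for $\rho\le1$.** Let $g\in V$, and choose a cluster $c$ with $|g_c|=\|g\|_\infty$. By (3),
$$\operatorname{sgn}(g_c)(Ag)_c\ge(1-\rho)\lambda_0\|g\|_\infty. \tag{5}$$
Together with Lemma 1, this proves part (a).

Let $J=(I+A)^{-1}$ on $V$, and let $\theta=1/(1+\lambda_0)$. Then $\|J\|_2\le\theta$ and $A^{-1}=\sum_{k\ge1}J^k$. If $\rho=1$, then (5) gives $\|J\|_\infty\le1$. Thus,
$$\|A^{-1}\|_\infty\le\sum_{k\ge1}\min\{1,\sqrt{nd}\,\theta^k\}\lesssim\log n.$$

**Step 2: Upper bounds from admissibility.** Let $2\le p<p^*$. Choose an admissible $p_1>p$ with weights $w$, and write $\|g\|_*^{p_1}=\sum_{i,l}w_l|g_{il}|^{p_1}$. For $g\in V$, the array $y_{il}=w_l\psi_{p_1}(g_{il})$ also lies in $V$. By (2),
$$\langle(I+A)g,y\rangle=\|g\|_*^{p_1}+\langle Hg,y\rangle\ge\|g\|_*^{p_1}.$$
Hölder's inequality then gives $\|g\|_*\le\|(I+A)g\|_*$. Hence, $J$ is a contraction for $\|\cdot\|_*$, and $\|J^kP\|_{p_1}\lesssim1$ uniformly in $k$.

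Write $1/p=(1-t)/p_1+t/2$ with $t\in(0,1]$. For a real matrix $Q$, the Riesz–Thorin theorem gives $\|Q\|_p\le2\|Q\|_{p_1}^{1-t}\|Q\|_2^t$. Thus, $\|J^kP\|_p\lesssim\theta^{tk}$. Summing over $k$, we obtain
$$\|A^{-1}P\|_p\lesssim1\qquad\text{for }2\le p<p^*. \tag{6}$$
Consequently, $\|\Pi b\|_\infty\le\|\Pi b\|_p\lesssim n^{1/p}\|b\|_\infty$.

**Step 3: Range of $p^*$.** With $w=\mathbf 1$ and $p=2$, the left side of (2) is at least $\lambda_0$ on the unit sphere. By compactness and continuity, it remains positive for $p$ slightly above 2. Hence, $p^*>2$.

Now let $\rho>1$ and fix $r\in(1/\rho,1)$. Given $w$, choose $l$ with the largest $w_l$. Take $G=G^{(l)}$, $x_l=1$, and $x_{l'}=-r\operatorname{sgn}(G_{ll'})$ for $l'\neq l$. The left side of (2) is then at most $w_l[-(r\rho-1)\lambda_0+Cr^{p-1}]$, where $C$ depends only on $\mathcal H$. This is negative for all large $p$, so $p^*<\infty$.

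**Step 4: A balanced family of item types.** Let $p>2$ be inadmissible. Consider the convex hull of the vectors $\big((Gx)_l\psi_p(x_l)\big)_{l\le d}$, over $G\in\mathcal H$ and $x\in\mathbb R^d$. We claim that it meets the open negative orthant.

If not, a separating hyperplane gives a nonzero $w\ge0$ that satisfies (2). Suppose that $w_l>0=w_{l'}$ and $G_{ll'}\ne0$. Taking $x=e_l+te_{l'}$ in (2) gives $G_{ll}+tG_{ll'}\ge0$ for all real $t$, which is impossible. By connectivity, $w>0$. This contradicts inadmissibility and proves the claim.

There are thus finitely many pairs $(G^j,x^j)$ and weights $\mu_j>0$ with $\sum_j\mu_j(G^jx^j)_l\psi_p(x^j_l)<0$ for every $l$. By homogeneity, we may assume that $\|x^j\|_\infty\le1$. The inequalities are strict, so we may also perturb the $x^j$. For some $r\in(0,1)$ close to 1, we can then write each nonzero coordinate as
$$x^j_l=\chi_{jl}\,r^{\nu_{jl}},\qquad\chi_{jl}\in\{-1,1\},\quad\nu_{jl}\in\{0,1,\dots,E\}.$$
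For each $l$, add one pair $(G,e_l)$, with any $G\in\mathcal H$, and give it the positive weight that makes the $l$-th sum vanish. After multiplying all the weights by a constant, we have $\mu_j\ge2$ and
$$\sum_j\mu_j\,(G^jx^j)_l\,\psi_p(x^j_l)=0\qquad\text{for every }l. \tag{7}$$
These objects depend only on $\mathcal H$ and $p$.

**Step 5: A layered structure.** Fix a large integer $K$. For each $j$, each $k\in\{0,\dots,K\}$, and each sign, create $N_{jk}=\lceil\mu_jr^{-pk}\rceil$ items with
$$H_i=G^j,\qquad g_i=\pm r^kx^j.$$
Let $\mathcal P_l$ group the items by the value of $g_{il}$, so that $g\in V$. The number of items is of order $r^{-pK}$. Each feature has $O(K)$ clusters, and each cluster has at least two items.

By sign symmetry, clusters with value zero have $F_c(g)=0$, and clusters with opposite values have opposite $F_c(g)$. Consider the cluster $c$ of feature $l$ with value $r^t$. For $E\le t\le K$,
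$$F_c(g)=\sum_{j:\,x_l^j\ne0}N_{j,t-\nu_{jl}}\,\chi_{jl}\,r^{t-\nu_{jl}}(G^jx^j)_l.$$
Without the rounding in $N_{jk}$, this sum equals $r^{(1-p)t}$ times the left side of (7), and hence vanishes. The rounding contributes $|F_c(g)|\lesssim r^t$. The same bound holds for $t<E$, because these clusters have bounded size and $r^t\ge r^E$. For $t>K$, every item in $c$ has $k>K-E$, and so $|(Ag)_c|\lesssim r^K$.

Write $Ag=f+f'$, where $f$ is the restriction of $Ag$ to the clusters with $t\le K$. Then
$$\|f'\|_\infty\lesssim r^K,\qquad\|f\|_2^2=\sum_{c:\,t\le K}\frac{F_c(g)^2}{|c|}\lesssim\sum_{t\ge0}r^{2t}\lesssim1.$$
By Lemma 1, $\|A^{-1}f\|_2\le C_0$ for a constant $C_0$ that does not depend on $K$.

Since $p>2$, we can fix an integer $t_0\ge0$ with $C_0r^{pt_0/2}\le r^{t_0}/2$. For $K\ge t_0$, let $c_0$ be the cluster of feature 1 with value $r^{t_0}$. It contains at least $r^{-pt_0}$ items, coming from the pair $(G,e_1)$. Hence, $|(A^{-1}f)_{c_0}|\le r^{t_0}/2$. Since $A^{-1}f'=g-A^{-1}f$, we obtain
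$$\|A^{-1}f'\|_\infty\ge r^{t_0}/2.$$
Lemma 1 now gives $\Lambda\gtrsim r^{-K}$. Taking the largest $K$ for which there are at most $n$ items, we conclude that
$$L_n\gtrsim n^{1/p}\qquad\text{for every inadmissible }p>2. \tag{8}$$
Together with Steps 2 and 3, this proves part (c). Comparing (8) with Step 2 also shows that every inadmissible $p$ satisfies $p\ge p^*$.

**Step 6: Lower bound for $\rho=1$.** Fix $K\ge2$. For each feature $l$, each $k\in\{0,\dots,K-1\}$, and each sign, create $K^{k+1}$ items with $H_i=G^{(l)}$ and
$$g_{il}=\pm(K-k),\qquad g_{il'}=\mp\operatorname{sgn}\big(G^{(l)}_{ll'}\big)(K-k-1)\quad\text{for }l'\ne l.$$
Again, group the items by value.

The cluster of feature $l$ with value $\pm(K-k)$ contains the $K^{k+1}$ items created for $(l,k,\pm)$. By the equality in (3), each of them contributes $\pm G^{(l)}_{ll}$ to $F_c(g)$. The cluster contains at most $dK^k$ other items, each of which contributes $O(K)$. The items in clusters with value zero satisfy $\|g_i\|_\infty\le1$. Thus, $\|Ag\|_\infty\lesssim1$, while $\|g\|_\infty=K$.

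There are at most $4dK^K$ items. By Lemma 1, $L_n\gtrsim\log n/\log\log n$. □

### B.3. Proof of Corollary 1

**Part (a).** The map $T$ in Lemma 2 is linear, with off-diagonal entries $|G_{ll'}|/G_{ll}$. This matrix is similar to the one in the statement. The eigenvalue of its positive eigenvector is its spectral radius.

In parts (b) and (c), the family $\mathcal H$ is invariant under permutations of the features. Averaging (2) over permutations shows that it suffices to consider $w=\mathbf 1$. Also, $\mathbf 1$ is an eigenvector of $T$.

**Part (b).** The value of $\rho$ is immediate. For $x=(1,-r,\dots,-r)$, the left side of (2) equals
$$(1-\omega)\big(1+(d-1)r^p\big)+\omega\big(1-(d-1)r\big)\big(1-(d-1)r^{p-1}\big).$$
Fix $p>2$, and take $r=d^{-\zeta}$ with $1/(p-1)<\zeta<1$. The expression tends to $-\infty$ as $d\to\infty$. By the last sentence of Step 5, $p^*\le p$ for large $d$.

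For $d=8$, $\omega=3/4$, $p=3$, and $r=1/4$, the expression equals $(71-81)/256<0$. It remains negative for slightly smaller $p$, so $p^*<3$.

**Part (c).** The Kantorovich inequality states that $x'Gx\ge\frac{2\sqrt\kappa}{1+\kappa}\|x\|_2\|Gx\|_2$ for $G\in\mathcal H$, and that this constant is attained. Thus, the largest angle $\phi$ between $x$ and $Gx$ satisfies $\tan\phi=(\kappa-1)/(2\sqrt\kappa)$. By rotation, $Gx$ can be tilted by $\phi$ toward any direction orthogonal to $x$.

Taking $x=e_l$ and applying the Cauchy–Schwarz inequality gives $\rho=\sqrt{d-1}\tan\phi$. The condition $\rho<1$ is equivalent to the stated bound on $\kappa$.

Similarly, (2) holds if and only if the angle between $x$ and $(\psi_p(x_l))_{l\le d}$ never exceeds $\pi/2-\phi$. Let $p>2$, and let $x\ge0$ maximize this angle. Stationarity in a positive coordinate gives
$$\frac{p\,x_l^{p-2}}{\sum_jx_j^p}-\frac1{\sum_jx_j^2}-\frac{(p-1)\,x_l^{2p-4}}{\sum_jx_j^{2p-2}}=0.$$
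This equation is quadratic in $x_l^{p-2}$, so $x$ takes at most two positive values. After scaling, $k\ge1$ coordinates equal 1 and $k'$ coordinates equal $r\le1$. The angle is then $\arctan(zr)-\arctan(zr^{p-1})$, where $z=\sqrt{k'/k}\le\sqrt{d-1}$.

Replacing $(z,r)$ by $(\sqrt{d-1},\,zr/\sqrt{d-1})$ preserves $zr$ and does not increase $zr^{p-1}$. The maximum is therefore attained with $k=1$ and $k'=d-1$. □

### B.4. Proof of Proposition 3

We explore the structure from a root, namely, the cluster of feature 1 that contains item 1. The root has level 0. The *children* of a cluster are its items other than the *parent* item through which it was reached. All $N$ items of the root are children. The other $d-1$ clusters of a child belong to the next level.

Explore the levels $0,\dots,R$, where $R=\lfloor\log n/(3\log(dN))\rfloor-1$. This involves at most $(dN)^{R+1}\le n^{1/3}$ items. Each new member of a cluster is uniform among the items not yet assigned for that feature. The probability that any item is reached twice is therefore at most $n^{2/3}/(n-n^{1/3})$, which tends to zero. Assume from now on that no item is reached twice.

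Since $\mathcal H=\{G\}$, (3) is an equality in every row. Fix $r\in(1/\rho,1)$. We construct $g\in V$ with value 1 at the root and with $|g_c|\le r^k$ at level $k$.

Let $c$ be a cluster of feature $l$ at level $k<R$, with $N'\ge N-1$ children. Let $\varphi$ be the contribution of its parent to $F_c(g)$, with $\varphi=0$ at the root. Then $|\varphi|\le(1+\rho)G_{ll}r^{k-1}$. Set
$$t=\frac1\rho\Big(g_c+\frac{\varphi}{N'G_{ll}}\Big).$$
For each child and each $l'\ne l$, assign the value $-\operatorname{sgn}(G_{ll'})\,t$ to the child's cluster of feature $l'$. This gives
$$F_c(g)=\varphi+N'G_{ll}(g_c-\rho t)=0.$$
Moreover, $|t|\le r^{k+1}$ whenever $1+(1+\rho)/(r(N-1))\le r\rho$, which holds for large $N$.

Set $g=0$ on all unexplored clusters. Every item in an unexplored or level-$R$ cluster satisfies $\|g_i\|_\infty\le r^{R-1}$. Hence, $\|Ag\|_\infty\lesssim r^R$, and Lemma 1 gives $\Lambda\gtrsim r^{-R}$. Any positive $\alpha<\log(1/r)/(3\log(dN))$ satisfies the claim. □

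### B.5. Proof of Proposition 4

**Part (a).** Choose $u$ with $\|u\|_\infty=\eta$ and $\|\Pi u\|_\infty=\eta\Lambda$. Under $b=v$, the likelihood ratio of $v+u/\sqrt m$ to $v$ has second moment $\exp(\langle u,Hu\rangle/\sigma^2)$, which does not depend on $m$. By the Cauchy–Schwarz inequality, the rule also selects $\mathcal P$ with probability tending to one under $b=v+u/\sqrt m$.

On this event, $\tilde\beta=\Pi\hat b$. For every $m$,
$$\sqrt m(\Pi\hat b-b)\sim N(\Pi u-u,\ \sigma^2A^{-1}P).$$
The claim follows from $\|\Pi u-u\|_\infty\ge\eta(\Lambda-1)$.

**Part (b).** Let $a$ be a row of $\Pi$ with $\|a\|_1=\Lambda$. Let $Z$ be an $m\times d$ matrix with orthonormal columns. Choose orthogonal matrices $O_i$ that map $H_i^{-1/2}a_i$ to a nonnegative multiple of $e_1$, and set $X_i=\sqrt m\,ZO_iH_i^{1/2}$. Then $X_i'X_i/m=H_i$, and
$$\langle a,\hat b-b\rangle=\frac{(Z'\xi)_1}{\sqrt m}\sum_i\|H_i^{-1/2}a_i\|_2.$$
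The sum is at least $\Lambda/\sqrt{d\lambda_1}$. □

### B.6. Proof of Proposition 5

Let $z=Pe$, which equals $1/|c|$ on $c$ and zero elsewhere. The estimator $\langle a,\hat b\rangle$ is unbiased on $V$ if and only if $Pa=z$. Its variance is $(\sigma^2/m)\langle a,H^{-1}a\rangle$.

The aggregated estimator has weights $a^*=HA^{-1}z$. If $Pa=z$, then $a-a^*$ is orthogonal to $H^{-1}a^*\in V$. An unbiased $a$ is therefore $\varepsilon$-efficient if and only if
$$\langle a-a^*,H^{-1}(a-a^*)\rangle\le\varepsilon\,\langle z,A^{-1}z\rangle. \tag{9}$$
By Lemma 1, $\langle z,A^{-1}z\rangle$ lies between $1/(\lambda_1|c|)$ and $1/(\lambda_0|c|)$.

**Upper bound.** Let $2<p<p^*$ and $q=p/(p-1)$. Since $A^{-1}P$ is symmetric, (6) and duality give $\|A^{-1}P\|_q\lesssim1$. Hence, $\|a^*\|_q^q\lesssim\|z\|_q^q=|c|^{1-q}$. With $a^\le=a^*-a^>$, we obtain
$$\|a^\le\|_2^2\le\Big(\frac\tau{|c|}\Big)^{2-q}\|a^*\|_q^q\lesssim\frac{\tau^{2-q}}{|c|},\qquad\|a^>\|_1\le\Big(\frac\tau{|c|}\Big)^{1-q}\|a^*\|_q^q\lesssim\tau^{1-q}.$$
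The weights of Algorithm 1 satisfy $Pa=z$ and $a-a^*=-(I-P)a^\le$. Thus, (9) holds when $\tau^{2-q}$ is a sufficiently small constant multiple of $\varepsilon$. For this choice,
$$\|a\|_1\le1+2\|a^>\|_1\lesssim\varepsilon^{-(q-1)/(2-q)}=\varepsilon^{-1/(p-2)}.$$

**Lower bound.** Let $p>p^*$. By (8), there is $C_1>0$ such that, for every $n$, some instance with at most $n$ items has a target with $\|a^*\|_1\ge n^{1/p}/C_1$. If $a$ is $\varepsilon$-efficient, then (9) gives $\|a-a^*\|_2^2\le\kappa\varepsilon$. Therefore,
$$\|a\|_1\ge n^{1/p}/C_1-\sqrt{nd\kappa\varepsilon}.$$
Take $n$ to be a sufficiently small constant multiple of $\varepsilon^{-p/(p-2)}$, rounded down. The second term is then at most half of the first, so $B(\varepsilon)\gtrsim\varepsilon^{-1/(p-2)}$ for small $\varepsilon$.

Letting $p$ tend to $p^*$ from both sides and using $1/(p^*-2)=\gamma/(1-2\gamma)$ completes the proof. □
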